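# SHARP INTEGRABILITY LIMITS FOR HOFFMAN'S CONSTANT OVER THE SEMIDEFINITE CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Tseng proved Hoffman's bound for an inclusion $Ax-a\in K$, uniformly in $a$, when the cone $K$ is polyhedral or $\operatorname{ran}(A)+K$ is the whole space. We let $K$ be the cone of real positive semidefinite matrices and ask whether the second hypothesis can be dropped if the best constant $\mu(a)$ need only be bounded on average. Suppose that this hypothesis fails, that $A$ has rank $k\ge1$, and that its range is not the hyperplane orthogonal to a positive definite matrix. We show that $\mu^p$ is not integrable over the strictly feasible right-hand sides in the unit ball, where $p=1+r/2$ if $k+1$ is a triangular number $r(r+1)/2$, and $p=2$ otherwise. For every $k$, an example shows that no smaller exponent has this property. When $k+1$ is not triangular, almost every right-hand side on the boundary of feasibility is infeasible or admits no local error bound of order above $1/2$. We also classify the operators for which $\mu(a)$ is finite at every feasible $a$, and determine the ranks for which the bound can hold at almost every, but not every, boundary point.

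**Key words.** Hoffman's bound, error bound, semidefinite programming, random right-hand side, Barvinok–Pataki bound

**AMS subject classifications.** 90C22, 90C31, 52A20, 14P10

## 1. Introduction

Hoffman's theorem [8] bounds the distance to the solution set of a consistent system of linear inequalities by a multiple of the residual, and one multiple serves for all right-hand sides. Burke and Tseng [6] carried this over to inclusions $A\xi-a\in K$, with $A$ a continuous linear operator from a real normed space $X$ into a finite-dimensional space and $K$ a closed convex cone. For feasible $a$, let $\mu(a)\in[0,\infty]$ be the least constant such that

$$\inf_{A\xi-a\in K}\|x-\xi\|\le\mu(a)\operatorname{dist}(Ax-a\mid K)\qquad\forall x\in X.\tag{1}$$

By [6, Thm. 6], $\mu$ is bounded if $K$ is polyhedral or if $\operatorname{ran}(A)+K$ is the whole space.

Semidefinite programming was one motivation for [6]. Throughout this paper, $K$ is the positive semidefinite cone in the space $\mathcal S^n$ of real symmetric matrices, and $a$ ranges over all of $\mathcal S^n$. For $n\ge2$, only the second condition,

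$$\operatorname{ran}(A)+K=\mathcal S^n,\tag{2}$$

is available. It is restrictive, since it makes every solution set nonempty and unbounded. We study how far it can be relaxed.

Walkup and Wets [16] showed that a nonpolyhedral closed convex set has non-Lipschitz sections along *some* subspace, which does not decide the matter for a given $A$. For polyhedral systems the best uniform constant is well understood [13]. For an individual semidefinite system, linear bounds hold under conditions of Slater type [2], [7], [14]. Without such conditions, Sturm [15] proved Hölder bounds and gave examples attaining his exponents, and Nishijima, Li, and Lourenço [9] recently made the constants explicit. Pataki characterized the individual systems for which strong duality can fail [11] and parametrized the programs that lack strict complementarity [12]. Generic data were treated by Alizadeh, Haeberly, and Overton [1]. We know of no earlier average-case lower bound on $\mu$ for an arbitrary fixed operator.

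Put $t(r)=r(r+1)/2$ and $k=\operatorname{rank}A$. For $k\ge1$ define

$$p(k):=\begin{cases}1+r/2&\text{if }k+1=t(r)\text{ for an integer }r\ge2,\\ 2&\text{otherwise.}\end{cases}\tag{3}$$

Let $\Omega$ be the set of strictly feasible $a$ with $\|a\|\le1$. Strict feasibility is the constraint qualification of [6] for this cone. Our main result (Theorems 7 and 8) is that, for $k\ge1$, exactly one of the following holds.

- Either (2) holds or $\ker A^*$ is spanned by a positive definite matrix. In this case $\mu$ is bounded.
- $\int_\Omega\mu(a)^{p(k)}\,da=\infty$.

For every $k$, this statement becomes false if $p(k)$ is lowered. Since $\mu$ is homogeneous of degree zero, the integral may be replaced by the expectation over a Gaussian right-hand side conditioned on strict feasibility. Thus, when (2) fails, the second moment is infinite unless $k\in\{2,5,9,14,\dots\}$. In §5 we classify the operators for which $\mu(a)$ is merely finite at each feasible $a$. In §6 we show that (1) can hold at almost all, but not all, points of the boundary of feasibility exactly when $k\in\{5,9,14,\dots\}$.

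The proof has two parts. First, we differentiate the algebraic condition for (1) along a Grassmannian. This shows that, at almost every boundary point, the bound requires equality in the rank inequality of Barvinok [3] and Pataki [10]. For generic $A$ such a count is implicit in [1], but here $A$ may be arbitrarily degenerate. Second, when equality holds almost everywhere, we apply a theorem of Barvinok [4] on an open family of subspaces. This produces a subset of the boundary, of codimension at most $r$, near which the solution sets jump.

We use the following notation. Let $\langle Y,Z\rangle=\operatorname{tr}YZ$ and $L=\operatorname{ran}(A)$. The elements of $F(a)=(L-a)\cap K$ are the *slacks* of $a$. The left side of (1) is the distance from $Ax-a$ to $F(a)$ in the quotient norm that $A$ induces on $L$. All norms on $L$ are equivalent, so at the cost of a bounded factor in $\mu$ we take $X=L$ and use the spectral norm. Then $\operatorname{dist}(Z\mid K)\le\epsilon$ means $Z+\epsilon I\succeq0$.

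For a subspace $U\subset\mathbf R^n$, let $P_U$ be the orthogonal projection onto $U$, and let $\mathcal S(U)$ be the space of symmetric matrices with range in $U$. Write $D|_U=P_UDP_U$ and

$$L^U=\{D\in L: D|_U=0\},\qquad L_U=\{D\in L: DU=0\}=L\cap\mathcal S(U^\perp).$$

Let $N=L^\perp\cap K$ and $N_a=\{Y\in N:\langle Y,a\rangle=0\}$. Let $Y_a$ be an element of $N_a$ of maximal rank and $U_a$ its range. This subspace contains the range of every element of $N_a$, and every slack of $a$ vanishes on it.

We use two standard convexity facts. A subspace of $\mathcal S(U)$ contains no nonzero positive semidefinite matrix if and only if its orthogonal complement in $\mathcal S(U)$ contains a matrix positive definite on $U$. If $L\cap K=\{0\}$, then $L-K$ is closed and the slacks of a bounded set of right-hand sides form a bounded set. We also use the elementary dimension theory of semialgebraic sets [5]. The letters $c$ and $C$ denote positive constants that may change from line to line.

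Condition (2) fails exactly when $N\ne\{0\}$. In that case let

$$g(a)=\max\{\langle Y,a\rangle: Y\in N,\ \operatorname{tr}Y=1\},\qquad \Gamma=\{a: g(a)=0\}.$$

Then $\Gamma$ is the boundary of the cone $L-K$ of feasible right-hand sides, and $a$ is strictly feasible if and only if $g(a)<0$. Since $g(a-sI)=g(a)-s$, the map $a\mapsto a-g(a)I$ is a bi-Lipschitz bijection from the traceless matrices onto $\Gamma$. We use it to transfer Lebesgue measure to $\Gamma$. The map $(b,s)\mapsto b-sI$ then carries the product measure on $\Gamma\times(0,\infty)$ to a multiple of Lebesgue measure on the strictly feasible set. Semialgebraic subsets of $\Gamma$ of dimension less than $t(n)-1$ are null.

## 2. Checking the bound at one right-hand side

Call $U$ *regular* if $L^U=L_U$. A sum of regular subspaces is regular, and so is any $U$ with $L^U=\{0\}$.

Call $U$ *extreme* if it is the range of a matrix $Y$ generating an extreme ray of $N$. The range of each element of $N$ is a sum of extreme subspaces. If $U$ is extreme and $H\in L^\perp\cap\mathcal S(U)$, then $Y\pm sH\in N$ for small $s$, so $H$ is a multiple of $Y$. Hence

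$$L|_U=\mathcal S(U)\cap Y^\perp,\qquad k+1=t(\dim U)+\dim L^U.\tag{4}$$

This is the count behind the Barvinok–Pataki inequality [3], [10].

If $Z\succeq0$ has kernel $U$, there is a $C$ depending only on $Z$ such that

$$Z+H\succeq-C\|H\|^2I\quad\text{whenever }H|_U\succeq0.\tag{5}$$

Indeed, choose $\lambda>0$ with $Z\succeq\lambda P_{U^\perp}$. For a unit vector $v$ with $\|P_{U^\perp}v\|=\theta$, we have $v^T(Z+H)v\ge\lambda\theta^2-3\|H\|\theta\ge-9\|H\|^2/(4\lambda)$.

The next two lemmas are preparatory. They restate the conditions of Pataki [11, Thms. 2 and 3] in terms of error bounds.

**LEMMA 1.** *If $a$ is feasible and $U_a$ is regular, then $a$ has a slack with kernel $U_a$.*

*Proof.* Put $U=U_a$ and fix a slack $Z$. Suppose that the affine subspace $Z+L_U$ of $\mathcal S(U^\perp)$ contains no matrix positive definite on $U^\perp$. Separation gives a nonzero $Y\succeq0$ in $\mathcal S(U^\perp)$ that is orthogonal to $L_U$ and to $Z$. By regularity, $L_U=L\cap\mathcal S(U)^\perp$, so $Y+H\in L^\perp$ for some $H\in\mathcal S(U)$. For large $s$, the matrix $Y+H+sY_a$ lies in $N$. It is orthogonal to $Z$, hence to $a$, and its range is not contained in $U$. This is a contradiction. □

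**LEMMA 2.** *Let $a$ be feasible.*

(a) *If $U_a$ and $U_0$ are regular, then $\mu(a)<\infty$.*

(b) *If $U_a$ is not regular, there are a slack $\bar Z$, a matrix $D\in L$, and $c>0$ such that*

$$\operatorname{dist}(\bar Z+sD\mid F(a))\ge cs,\qquad \operatorname{dist}(\bar Z+sD\mid K)\le s^2/c\qquad\forall s>0.\tag{6}$$

*Proof.* (a) By Lemma 1 there is a slack $\bar Z$ with kernel $U=U_a$. Take $Z\in L-a$ with $Z+\epsilon I\succeq0$. Since $\langle Y_a,Z+\epsilon I\rangle=\epsilon\operatorname{tr}Y_a$, the matrix $(Z-\bar Z)|_U=Z|_U$ has norm at most $C\epsilon$. The map $D\mapsto D|_U$ on $L$ has kernel $L_U$, so some $Z_1\in\bar Z+L_U$ satisfies $\|Z-Z_1\|\le C\epsilon$. As $Z_1\in\mathcal S(U^\perp)$, we have $Z_1+\theta\bar Z\succeq0$ for some $\theta\in[0,C\epsilon]$. When $a=0$, this matrix is a slack, which proves $\mu(0)<\infty$.

For general $a$, the matrix $Z_2=(Z_1+\theta\bar Z)/(1+\theta)$ is a slack. Since $Z_2-\bar Z\in L$ is within $\|\bar Z\|$ of $K$, it is within $\mu(0)\|\bar Z\|$ of some $R\in L\cap K$. The slack $Z_2+\theta R$ is therefore within $C\epsilon$ of $Z_1=Z_2+\theta(Z_2-\bar Z)$.

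(b) Let $\bar Z$ be a slack of maximal rank and $U\supset U_a$ its kernel. All slacks vanish on $U$. We claim that some $D\in L$ has $D|_U\succeq0$ and $DU\ne0$. If $U=U_a$, this follows from the hypothesis. Otherwise $L^\perp\cap\mathcal S(U)$ contains no matrix positive definite on $U$, since such a matrix would lie in $N_a$. Hence $L|_U$ contains a nonzero positive semidefinite matrix, and the claim follows.

For a unit vector $u\in U$ with $Du\ne0$ and any slack $Z'$, we have $\|(\bar Z+sD-Z')u\|=s\|Du\|$. Together with (5), this gives (6). □

We call $a\in\Gamma$ *good* if it is feasible and $\mu(a)<\infty$. We call it *bad* if it is infeasible or satisfies the conclusion of Lemma 2(b). At a feasible bad point, even a local Hölder bound fails for every exponent above $1/2$. The next lemma transfers such failures to strictly feasible right-hand sides.

**LEMMA 3.** *Let $b\in\Gamma$, $\epsilon>0$, and $Z\in L-b$ with $Z+\epsilon I\succeq0$. Then*

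$$\operatorname{dist}(Z\mid F(b))\le3\int_0^\epsilon\mu(b-sI)\,ds,$$

*where the distance to the empty set is $\infty$.*

*Proof.* The function $m(s)=\mu(b-sI)$ is semialgebraic, hence measurable, and we may assume that its integral is finite. Put $s_0=\epsilon$. For $j\ge1$ choose $s_j$ in $J_j=(2^{-j}\epsilon,2^{1-j}\epsilon)$ so that $m(s_j)$ is at most the mean of $m$ over $J_j$. Note that $0<s_{j-1}-s_j\le3|J_j|$.

Start with $Z_0=Z$. If $Z_{j-1}+s_{j-1}I\succeq0$, then $Z_{j-1}+s_jI$ is within $s_{j-1}-s_j$ of $K$. Applying (1) at $b-s_jI$ gives $Z_j\in L-b$ with $Z_j+s_jI\succeq0$ and

$$\|Z_j-Z_{j-1}\|\le m(s_j)(s_{j-1}-s_j)\le3\int_{J_j}m.$$

The $Z_j$ converge to a slack of $b$, and summation gives the estimate. □

## 3. The bound at almost every boundary point

We first show that regularity on an open set of subspaces can occur only for the trivial reason.

**LEMMA 4.** *For $1\le r\le n$, the set $\mathcal R_r$ of regular $r$-dimensional subspaces $U$ with $L^U\neq\{0\}$ has empty interior in the Grassmannian.*

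*Proof.* Suppose that $\mathcal R_r$ contains a nonempty open set. After shrinking this set, we may assume that $\dim L^U$ is constant on it. Take $U$ in this set, an $n\times r$ matrix $Q$ with range $U$, and a nonzero $D\in L^U$. Let $R$ be any $n\times r$ matrix.

For small $s$, the maps $E\mapsto(Q+sR)^TE(Q+sR)$ on $L$ have constant rank. Hence there is a smooth curve $D_s$ in their kernels with $D_0=D$. Regularity gives $D_s(Q+sR)=0$. Differentiating at $s=0$, we obtain

$$D'Q+DR=0,\qquad D'\in L.$$

Since $Q^TD=0$, multiplication by $Q^T$ gives $D'\in L^U$. By regularity again, $D'Q=0$, so $DR=0$. As $R$ is arbitrary, $D=0$, a contradiction. □

**THEOREM 5.** *Suppose that (2) fails. For almost every $a\in\Gamma$, the subspace $U_a$ is extreme and, with $r=\dim U_a$, one of the following holds.*

(a) *$t(r)=k+1$, $L\cap K=\{0\}$, and $a$ is good.*

(b) *$t(r)<k+1$ and $a$ is bad.*

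*In particular, if $k+1$ is not triangular, almost every $a\in\Gamma$ is bad.*

*Proof.* The convex function $g$ is differentiable almost everywhere, and its set of differentiability points is invariant under adding multiples of $I$. It is therefore differentiable at almost every $a\in\Gamma$. At such a point $\partial g(a)=\{Y\in N_a:\operatorname{tr}Y=1\}$ is a singleton. Thus the face $N_a$ of $N$ is a ray, and $U=U_a$ is extreme. By (4), $t(r)\le k+1$.

Suppose first that $t(r)=k+1$, so $L^U=\{0\}$. Any $D\in L\cap K$ is orthogonal to $Y_a$ and hence lies in $L^U$. Thus $L\cap K=\{0\}$, and $a$ is feasible. Since $U_0\supset U$, both subspaces are regular, and Lemma 2(a) shows that $a$ is good.

Now suppose that $t(r)<k+1$ and that $a$ is not bad. Then $a$ is feasible, and $U\in\mathcal R_r$ by Lemma 2(b). Moreover, $a\in L+\mathcal S(U^\perp)$. By (4) and regularity, this subspace has dimension

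$$k+t(n-r)-\dim L_U=t(r)+t(n-r)-1.$$

By Lemma 4, the extreme members of $\mathcal R_r$ form a semialgebraic set of dimension at most $r(n-r)-1$. All such $a$ therefore lie in a semialgebraic set of dimension at most

$$r(n-r)+t(r)+t(n-r)-2=t(n)-2,$$

which is null in $\Gamma$. □

## 4. Integrability of the constant

When $k+1$ is triangular, the bad points may be few or absent, and we need another source of large constants. We use the following theorem of Barvinok [4].

*Let $2\le r<m$. If an affine subspace of $\mathcal S^m$ of codimension $t(r)$ meets the positive semidefinite cone in a nonempty bounded set, then that set contains a matrix of rank at most $r-1$.*

**LEMMA 6.** *Suppose that $k+1=t(r)$ with $2\le r<n$ and that some extreme subspace has dimension $r$. Then there are an integer $\rho$ with $1\le\rho<r$ and a nonempty semialgebraic family $\mathcal U$ of extreme subspaces of dimension $\rho$ with the following properties.*

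(a) *$\dim L_U\le t(r+1-\rho)-1$ for every $U\in\mathcal U$.*

(b) *The set $B=\{D-Z: D\in L,\ Z\succeq0,\ \ker Z\in\mathcal U\}$ is contained in $\Gamma$ and has dimension at least $t(n)-1-r$.*

*Proof.* Put $d=n-r-1$. Let $\mathcal W$ be the set of $(r+1)$-dimensional subspaces $W$ such that no nonzero $D\in L$ has $D|_W\succeq0$. By compactness of the unit sphere of $L$, this set is open. It contains every $W$ that contains an $r$-dimensional extreme subspace $U$. Indeed, by (4), $D|_U\succeq0$ forces $D|_U=0$ and then $D=0$. Hence $\dim\mathcal W=(r+1)d$.

Let $W\in\mathcal W$. The space $L|_W$ has dimension $k$ and contains no nonzero positive semidefinite matrix. Thus $\{Y\in N\cap\mathcal S(W):\operatorname{tr}Y=1\}$ is nonempty and bounded, and it is cut out of the semidefinite cone of $\mathcal S(W)$ by $k+1=t(r)$ independent equations. By Barvinok's theorem, $W$ contains an extreme subspace of dimension less than $r$.

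For some $\rho<r$, therefore, the semialgebraic set of pairs $(U,W)$ with $W\in\mathcal W$ and $U\subset W$ extreme of dimension $\rho$ has dimension at least $(r+1)d$. Let $\mathcal U$ be its projection on the first factor. The fibers have dimension at most $(r+1-\rho)d$, so

$$\dim\mathcal U\ge\rho d.$$

For such a pair, $D\mapsto D|_W$ embeds $L_U$ in $\mathcal S(W\cap U^\perp)$. The image is a proper subspace because it contains no nonzero positive semidefinite matrix. This proves (a).

For $U\in\mathcal U$, let $B_U$ be the part of $B$ obtained with $\ker Z=U$. It is a nonempty open subset of $L+\mathcal S(U^\perp)$. If $a\in B_U$, then $a$ is feasible and $N_a=N\cap\mathcal S(U)$. Hence $a\in\Gamma$ and $U_a=U$, so the sets $B_U$ are disjoint. Using (a) and $t(i+j)=t(i)+t(j)+ij$, we obtain

$$\begin{aligned}\dim B&\ge\rho d+k+t(n-\rho)-t(r+1-\rho)+1\\&=t(r)+t(d)+(r+1)d=t(n)-1-r.\qquad\square\end{aligned}$$

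We can now prove the lower bound.

**THEOREM 7.** *Suppose that $k\ge1$, that (2) fails, and that $\ker A^*$ is not spanned by a positive definite matrix. Then $\int_\Omega\mu(a)^{p(k)}\,da=\infty$, with $p(k)$ given by (3).*

*Proof.* By homogeneity, it suffices to show that $\mu^{p(k)}$ fails to be integrable on some bounded set of strictly feasible right-hand sides. We distinguish two cases.

First, suppose that the bad points do not form a null set. If $b$ is bad, Lemma 3 and (6) give $\int_0^\epsilon\mu(b-sI)\,ds\ge c_b\sqrt\epsilon$ for all $\epsilon>0$, with $c_b>0$. (For infeasible $b$ the integral is infinite.) By the Cauchy–Schwarz inequality,

$$\int_0^\epsilon\mu(b-sI)^2\,ds\ge c_b^2\qquad\forall\epsilon>0.$$

The right side does not tend to zero with $\epsilon$, so $\int_0^1\mu(b-sI)^2\,ds=\infty$. Integrating over a bounded set of bad points of positive measure shows that $\mu^2$ is not integrable. Since $p(k)\ge2$, this settles the first case.

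Second, suppose that the bad points form a null set. By Theorem 5, $k+1=t(r)$ with $r\ge2$, and $U_b$ is extreme of dimension $r$ for almost every $b\in\Gamma$. In particular,

$$\text{for almost every }b\in\Gamma,\text{ all slacks of }b\text{ have rank at most }n-r.\tag{7}$$

If $r=n$, then (4) shows that $L^\perp=\ker A^*$ is spanned by a positive definite matrix. Hence $r<n$, and we may take $B$ from Lemma 6.

We claim that each $a\in B$ has the following property for all sufficiently small $\delta>0$.

> $(P_\delta)$ If $0<\epsilon\le1$, $b\in\Gamma$, and $\|b-a\|\le\delta\sqrt\epsilon$, then some $Z'\in L-b$ satisfies $Z'+\epsilon I\succeq0$ and is at distance at least $\delta$ from all matrices of rank at most $n-r$.

To see this, let $Z$ be a slack of $a$ with kernel $U\in\mathcal U$, and let $Y\in N$ have range $U$ and trace one. Put $\theta=\langle Y,a-b\rangle=-\langle Y,b\rangle\ge0$. The matrix $a-b-\theta I$ is orthogonal to $Y$. By (4), we can add an element of $L$ to it and obtain a matrix $H$ with $H|_U=0$ and $\|H\|\le C\|a-b\|$, where $C$ is independent of $b$. Set

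$$Z'=Z+H+\theta I\in L-b.$$

By (5), $Z'\succeq-C\delta^2\epsilon I$. Also $\|Z'-Z\|\le C\delta$, and $Z$ has rank $n-\rho>n-r$. This proves the claim.

By Lemma 6(b), $B$ has positive Hausdorff measure of dimension $e=t(n)-1-r$. By countable subadditivity, the same holds for a bounded subset $B'$ whose points all satisfy $(P_\delta)$ with one $\delta$. Put $h=\delta\sqrt\epsilon$, and let $G_\epsilon$ be the open $h$-neighborhood of $B'$ in $\Gamma$. For small $h$, a maximal $h$-separated subset of $B'$ has at least $ch^{-e}$ points. The open balls of radius $h/2$ around them are disjoint, and each meets $\Gamma$ in measure at least $ch^{t(n)-1}$. Hence $G_\epsilon$ has measure at least $c\epsilon^{r/2}$.

For almost every $b\in G_\epsilon$, Lemma 3, (7), and $(P_\delta)$ give $\int_0^\epsilon\mu(b-sI)\,ds\ge\delta/3$. With $p=1+r/2$, Hölder's inequality yields

$$\int_{G_\epsilon}\int_0^\epsilon\mu(b-sI)^p\,ds\,db\ge c\,\epsilon^{r/2}(\delta/3)^p\epsilon^{1-p}=c(\delta/3)^p.$$

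The domains of integration lie in a fixed bounded set, and their measures tend to zero with $\epsilon$. Thus $\mu^p$ is not integrable on that set. □

For $k\ge1$, the two remaining hypotheses of Theorem 7 are needed. Condition (2) makes $\mu$ bounded by [6]. The next theorem treats the other excluded case and shows that the exponent is sharp.

**THEOREM 8.** (a) *If $L=Y^\perp$ with $Y\succ0$, then $\mu(a)\le1+\operatorname{tr}Y/\lambda_{\min}(Y)$ for all feasible $a$.*

(b) *For every $k\ge1$ there are an order $n$ and an operator of rank $k$ that satisfies the hypotheses of Theorem 7 and has $\int_\Omega\mu^p<\infty$ for all $0<p<p(k)$.*

*Proof.* In each part we take $Z\in L-a$ and $\epsilon>0$ with $\tilde Z:=Z+\epsilon I\succeq0$, and we construct a slack near $Z$.

(a) Put $\sigma=\langle Y,Z\rangle=-\langle Y,a\rangle\ge0$. The matrix $\sigma\tilde Z/(\sigma+\epsilon\operatorname{tr}Y)$ is a slack. Since $\|\tilde Z\|\le(\sigma+\epsilon\operatorname{tr}Y)/\lambda_{\min}(Y)$, this slack is within $\epsilon\operatorname{tr}Y/\lambda_{\min}(Y)$ of $\tilde Z$.

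(b) Suppose first that $t(n-1)<k+1<t(n)$. Then $q=t(n)-k$ satisfies $2\le q\le n$. Choose nonzero orthogonal projections $P_1,\dots,P_q$ with sum $I$, and let $L=\{P_1,\dots,P_q\}^\perp$. For $a\in\Omega$ put

$$\sigma_i=-\langle P_i,a\rangle>0,\qquad\tilde\sigma_i=\sigma_i+\epsilon\operatorname{tr}P_i,\qquad G=\sum_i(\sigma_i/\tilde\sigma_i)^{1/2}P_i.$$

Then $G\tilde ZG$ is a slack. We have $\|P_i\tilde Z\|\le(\tilde\sigma_i\operatorname{tr}\tilde Z)^{1/2}$ and $1-(\sigma_i/\tilde\sigma_i)^{1/2}\le n\epsilon/\tilde\sigma_i$, so

$$\|\tilde Z-G\tilde ZG\|\le2\|(I-G)\tilde Z\|\le2n\epsilon\sum_i(\operatorname{tr}\tilde Z/\tilde\sigma_i)^{1/2}.$$

Since $\operatorname{tr}\tilde Z\le n(1+\epsilon)$ and $\tilde\sigma_i\ge\sigma_i+\epsilon$, it follows that $\mu(a)\le C\sum_i\sigma_i^{-1/2}$ on $\Omega$. Each $\sigma_i$ is a nonzero linear function of $a$, so $\mu^p$ is integrable for $p<2$.

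Suppose next that $k+1=t(r)$. Take $n=r+1$ and $L=\{T\oplus0: T\in\mathcal S^r,\ \operatorname{tr}T=0\}$. Then $L-a$ consists of the matrices

$$Z=\begin{pmatrix}S&v\\v^T&\gamma\end{pmatrix},\qquad\operatorname{tr}S=\sigma,$$

where $(\sigma,v,\gamma)\in\mathbf R^{r+2}$ is a surjective linear function of $a$. Strict feasibility means $\gamma>0$ and $\|v\|^2<\sigma\gamma$. Taking the Schur complement in $\tilde Z\succeq0$ gives

$$S-vv^T/\gamma\succeq-\epsilon(1+\|v\|^2/\gamma^2)I\succeq-\epsilon(1+\sigma/\gamma)I.$$

The left side has positive trace. By (a), a traceless correction of norm at most $(1+r)(1+\sigma/\gamma)\epsilon$ makes it positive semidefinite. Hence $\mu(a)\le C/\gamma$ on $\Omega$. For fixed $\gamma$, the vector $v$ lies in a ball of volume at most $C\gamma^{r/2}$. Therefore

$$\int_\Omega\mu^p\le C\int_0^1\gamma^{r/2-p}\,d\gamma,$$

which is finite for $p<1+r/2$.

In both examples $I\in L^\perp$ and $\dim L^\perp\ge2$, so the hypotheses of Theorem 7 hold. □

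## 5. The bound at every right-hand side

We now drop all control on the size of the constant and ask only that it be finite.

**THEOREM 9.** *For any $A$, the following are equivalent.*

(a) *$\mu(a)<\infty$ for every feasible $a$.*

(b) *No feasible $a$ is bad.*

(c) *The range of every $Y\in N$ is regular.*

(d) *For some invertible matrix $G$,*

$$G^TLG=\left\{\begin{pmatrix}T&\Phi(T)&0\\\Phi(T)^T&\Psi(T)+R&0\\0&0&0\end{pmatrix}: T=T^T,\ \operatorname{tr}T=0,\ R\in\Lambda\right\},\tag{8}$$

*where $\Phi$ and $\Psi$ are linear maps, $\Lambda$ is a subspace containing a positive definite matrix, and any of the three diagonal blocks may be absent.*

*Proof.* Clearly (a) implies (b). If $Y\in N$ has range $U$, then $a=-P_{U^\perp}$ is feasible and $U_a=U$. Thus (b) implies (c) by Lemma 2(b), and (c) implies (a) by Lemma 2(a).

Assume (d). Property (c) is invariant under congruence, so we take $G=I$. Let $Y\in N$ have range $U$. Orthogonality to $\Lambda$ makes the second block row and column of $Y$ vanish. Its first diagonal block is then a multiple of $I$. Hence the projection of $U$ on the first two blocks of coordinates is either zero or the whole first block. In the former case $DU=0$ for all $D\in L$. In the latter, $D|_U=0$ forces $T=0$, and again $DU=0$. This proves (c).

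Assume (c). We split off the common kernel of $L$ as the third block, and so may assume that this kernel is zero. Then $N$ has no element of rank one, since $vv^T\in N$ would give $Dv=0$ for all $D\in L$ by (c). If $N=\{0\}$, then $L$ contains a positive definite matrix, and (8) holds without the first block.

Otherwise we claim that $N$ is a ray. To prove this claim we may replace $\mathbf R^n$ by $U_0$ and $L$ by $L|_{U_0}$, which preserves $N$ and (c). Now $L\cap K=\{0\}$, so every $a\in\Gamma$ is feasible and hence good. Theorem 5 gives an extreme subspace of dimension $r\ge2$ with $t(r)=k+1$. If $r<n$, Lemma 6 gives an extreme subspace $U$ of dimension $\rho$, where $2\le\rho<r$. By (4) and Lemma 6(a),

$$\dim L^U-\dim L_U\ge t(r)-t(\rho)-t(r+1-\rho)+1=(\rho-1)(r-\rho)>0.$$

This contradicts (c). Hence $r=n$ and $L^\perp$ is a line, which proves the claim.

Return to $L$ as it was before this replacement. After a congruence, $N$ is generated by $I_r\oplus0$, with range $U$. By (4), the first diagonal blocks of the elements of $L$ are exactly the traceless matrices. By (c), $L^U=L_U=0\oplus\Lambda$ for some subspace $\Lambda$. Lemma 1 with $a=0$ shows that $\Lambda$ contains a positive definite matrix if the second block is present. A linear right inverse of $D\mapsto D|_U$ supplies $\Phi$ and $\Psi$. □

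*Remarks.*

1. If the third block of (8) is present, $N$ contains a matrix of rank one. If it is absent, $N$ is zero or a ray. Thus, for operators with no common kernel, allowing the constant to depend on $a$ relaxes the condition $N=\{0\}$ of [6] by at most one dimension.

2. By Lemma 1 and [11, Thm. 3], a feasible system has regular $U_a$ exactly when it is well behaved in Pataki's sense: for every linear objective with finite optimal value, the dual attains that value. Hence (8) also lists the operators whose feasible systems are all well behaved.

## 6. Operators with a null set of exceptions

Suppose that almost every point of $\Gamma$ is good. One might expect that all of them are, so that Theorem 9 applies. We determine the ranks for which this is false.

**THEOREM 10.** *Let $k\ge0$. There is an operator of rank $k$ violating (2) for which almost every, but not every, point of $\Gamma$ is good if and only if $k+1=t(r)$ with $r\ge3$. In that case one can take $n=r+1$.*

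*Proof.* Suppose that such an operator exists. By Theorem 5, $k+1$ is triangular and $L\cap K=\{0\}$, so all points of $\Gamma$ are feasible. By Theorem 9, some extreme subspace is not regular. This excludes $k=0$.

Let $k=2$. By (4), this subspace is a line $\mathbf Rv$. Thus $v^TDv=0$ for all $D\in L$, while $Ev\ne0$ for some $E\in L$. We claim that the quadratic forms in $L$ have a common zero $w\neq0$ with $L_{\mathbf Rw}=\{0\}$. If $v$ is not such a vector, then $L=\operatorname{span}\{D,E\}$ with $Dv=0$. Since $D$ is indefinite, the vectors $w$ with $w^TDw=0$ and $Dw\ne0$ span $\mathbf R^n$. Choose one with $v^TEw\ne0$, and add a multiple of $v$ to make $w^TEw=0$. As $v^TDw=0\ne v^TEw$, the vectors $Dw$ and $Ew$ are independent. This proves the claim.

The point $-P_{w^\perp}\in\Gamma$ then has the single slack $P_{w^\perp}$, of rank $n-1$. But by Theorem 5, a dense set of points of $\Gamma$ have slacks of rank at most $n-2$. Since slacks stay bounded, every point of $\Gamma$ has such a slack. This contradiction excludes $k=2$.

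For the converse, we identify matrices with quadratic forms. Given a subspace $M\subset\mathcal S^n$, let $\mathcal E$ be the family of those kernels of nonzero elements of $M\cap K$ that have dimension at least two. Call $M$ *admissible* if it contains a positive definite matrix and

$$\dim M=n+1,\qquad\dim\mathcal E\le n-3,\qquad\dim M|_E\le2\quad\forall E\in\mathcal E.$$

Let $M$ be admissible and $L=M^\perp$. Then $k+1=t(n-1)$, all points of $\Gamma$ are feasible, and $U_0=\mathbf R^n$ is regular. If $a\in\Gamma$ is not good, then $U_a$ contains an extreme subspace $U$ that is not regular. By (4), $\dim U\le n-2$. Hence $E=U^\perp\in\mathcal E$ and $a\in L+\mathcal S(E)$. This subspace has dimension $k+\dim M|_E\le k+2$. The points that are not good therefore lie in a semialgebraic set of dimension at most $(n-3)+(k+2)=t(n)-2$, which is null.

If, moreover, $M\cap K$ contains no matrix of rank one, then Theorem 9 and Remark 1 show that some point of $\Gamma$ is bad. It remains to construct an admissible $M$ with this further property for each $n\ge4$. We begin with two small spaces and then enlarge them.

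*Order three.* On $\mathbf R\times\mathbf C$, let $M_3$ consist of the forms

$$\sigma x^2+\tau|z|^2+2x\operatorname{Re}(\alpha z),\qquad\sigma,\tau\in\mathbf R,\ \alpha\in\mathbf C.$$

Its only positive semidefinite elements of rank one are the positive multiples of $x^2$. Thus $\mathcal E$ has the single member $\{x=0\}$, on which $M_3$ restricts to a line. So $M_3$ is admissible.

*Order four.* On $\mathbf C^2=\mathbf R^4$, let $M_4$ consist of the forms

$$\tau(|z|^2+|w|^2)+2\operatorname{Re}\big(\alpha(z^2+\bar zw)+\beta zw\big),\qquad\tau\in\mathbf R,\ \alpha,\beta\in\mathbf C.$$

The trace is $4\tau$, so a nonzero positive semidefinite element can be scaled to have $\tau=1$. It then equals

$$|w+\bar\alpha z+\bar\beta\bar z|^2+(1-|\alpha|^2-|\beta|^2)|z|^2+2\operatorname{Re}\big((\alpha-\bar\alpha\beta)z^2\big).$$

Its rank is at least two. It is exactly two when $|\alpha|^2+|\beta|^2=1$ and $\alpha=\bar\alpha\beta$, that is, when $\alpha=0$ and $|\beta|=1$. Hence $\mathcal E$ is the circle of planes $E_\beta=\{w=-\bar\beta\bar z\}$. On $E_\beta$, the form with parameters $\tau',\alpha',\beta'$ equals

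$$2\big(\tau'-\operatorname{Re}(\beta'\bar\beta)\big)|z|^2+2\operatorname{Re}\big((\alpha'-\bar\alpha'\beta)z^2\big).$$

Since $|\beta|=1$, the real-linear map $\alpha'\mapsto\alpha'-\bar\alpha'\beta$ has rank one. Thus $\dim M_4|_{E_\beta}=2$, and $M_4$ has all the required properties.

*Higher orders.* This step is modeled on the classical Hopf construction of quadratic maps between spheres. Let $M'$ be $M_3$ with $\ell=z$, or $M_4$ with $\ell=w+\bar z$. Let $V$ be the underlying space and $n'$ its real dimension. In both cases $|\ell|^2$ belongs to $M'$ and has rank two, and $\dim M'|_{\ker\ell}\le2$. Put $\phi(Y)=\operatorname{tr}(Y|_{\ker\ell})$. The descriptions above show that a positive semidefinite $Y\in M'$ has $\phi(Y)=0$ exactly when it is a multiple of $|\ell|^2$.

For $m\ge1$, let $M$ consist of the following forms in $(v,y)\in V\times\mathbf C^m$:

$$Y(v)+\phi(Y)\|y\|^2+2\operatorname{Re}\big(\ell(v)\,\zeta^*y\big),\qquad Y\in M',\ \zeta\in\mathbf C^m.\tag{9}$$

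Here $n=n'+2m$ and $\dim M=n+1$, and $M$ contains a positive definite form. Consider a nonzero positive semidefinite form (9). Setting $y=0$ shows that $Y\succeq0$.

If $\phi(Y)=0$, then $\zeta=0$ and the form is a multiple of $|\ell|^2$. It has rank two and kernel $E=\ker\ell\times\mathbf C^m$. The restriction of any form (9) to $E$ is determined by $Y|_{\ker\ell}$, so $\dim M|_E\le2$.

If $\phi(Y)>0$, put $\eta=\zeta/\phi(Y)$. Then (9) equals

$$\phi(Y)\,\|y+\overline{\ell(v)}\,\eta\|^2+\tilde Y(v),\qquad\tilde Y=Y-\phi(Y)\|\eta\|^2|\ell|^2\in M'.$$

The form $\tilde Y$ is positive semidefinite, and it is nonzero because $\phi(\tilde Y)=\phi(Y)$. The rank of (9) is at least $2m$, and its kernel is

$$E=\{(v,-\overline{\ell(v)}\,\eta): v\in\ker\tilde Y\}.$$

The kernels of this type with dimension at least two form a family of dimension at most $(n'-3)+2m=n-3$. On such a kernel, the form (9) with parameters $Y',\zeta'$ equals $Y'(v)$ plus a multiple of $|\ell(v)|^2$. Hence $\dim M|_E\le\dim M'|_{\ker\tilde Y}\le2$.

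Thus $M$ is admissible and contains no positive semidefinite matrix of rank one. The orders $4$, $3+2m$, and $4+2m$ cover all $n\ge4$. □

*Remarks.*

1. In these examples, $\{Y\in N:\operatorname{tr}Y=1\}$ is defined by $t(r)$ equations and has no point of rank one. Barvinok's theorem provides a point of rank less than $r$, yet by Theorem 5 almost every linear objective is maximized only at a point of rank $r$.

2. All our results concern a single real semidefinite block with an unrestricted right-hand side. They do not cover right-hand sides confined to a proper subspace. For instance, if the matrices in $L$ and the right-hand sides are all diagonal, Hoffman's theorem gives a uniform constant.
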